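# The Price of Learning about Long Options through a One-Step Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Intra-option methods learn the consequences of an option from single transitions, without executing it. Run to convergence on stored experience, they make the same predictions as a learned one-step model. In this paper we determine what that costs. We consider finite Markov decision processes (MDPs) with $N$ sampled transitions per state–action pair. The options are Markov and, in expectation from any point in their execution, last at most $H$ more steps and use any one pair at most $\kappa$ more times, where $2\le\kappa\le H$. In the worst case, predicting the outcome of such an option with expected error $\epsilon\le 1/16$ takes $N=\Theta(\kappa(\epsilon^{-2}+\log(H/\kappa)))$. Our main result is that one-step models cannot attain this rate. A learner that commits to an MDP on the true states, or to any mixture of such MDPs, before the option is named needs $N=\Omega(\sqrt{\kappa H})$ for large $H/\kappa$, even for error $0.4$. This includes Bayesian posterior means under every prior. The hard instances have polynomially many states and actions. We also prove that, at fixed accuracy, batch intra-option learning meets this bound within a factor $O(\log^3H)$, whatever the size of the MDP.

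## 1 Introduction

An agent that plans over long periods needs to know where its extended courses of action will lead. Reinforcement learning represents such courses of action as *options*, and offers two ways to learn about them without executing each one. The agent can learn a model of single transitions and iterate it, or it can learn the long-term predictions directly from fragments of experience (e.g., Sutton, 1995; Sutton, Precup, and Singh, 1998; Fonteneau et al., 2010). For a finite MDP the first way appears to lose nothing. The world really is a one-step model, and the empirical model is nearly minimax optimal in the standard analyses (Azar, Munos, and Kappen, 2013; Li et al., 2020).

Sutton, Precup, and Singh (1998) proposed *intra-option* methods so that each transition could inform the predictions of every option consistent with it. They showed experimentally that this can be much faster than waiting for complete executions. Their work leaves open how much the fragments can tell us about all options, and whether the intra-option Bellman equations extract it.

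In this paper we answer both questions in the worst case, for finite MDPs sampled equally at every state–action pair. Take options of expected duration $H$ that revisit each pair a bounded number of times in expectation, and fix a small error. Then order $\log H$ samples per pair are necessary and sufficient. Solving the intra-option equations takes about $\sqrt H$. No other way of fitting, correcting, or averaging one-step models on the true states does better, if the result must serve for options named afterward. Thus an efficient learner's predictions cannot all be those of one MDP, or of one belief over MDPs, even though the environment is known to be an MDP.

Sections 2 and 3 set up the problem, and Section 4 reviews model-based methods and earlier results. Section 5 finds the optimal sample size. Section 6 proves the upper bound for batch intra-option learning, and Section 7 illustrates why that method can do no better. Section 8 proves the main result, which extends this limitation to every model-based learner.

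## 2 The MDP Framework

The environment has finite sets of states $\mathcal S$ and actions $\mathcal A$. Executing a *pair* $z=(s,a)$ produces an *outcome* $(r,s')$, consisting of a reward $r\in[0,1]$ and a next state. The outcome has a finitely supported distribution $P_z$. The collection of these distributions is the *one-step model*.

The data are $N$ independent outcomes from each pair. If a behavior executes every pair at least $N$ times with probability one, then the first $N$ outcomes at each pair have this distribution. To see this, draw the sequence of outcomes for each pair in advance. Our upper bounds therefore apply to any such behavior. Our lower bounds concern learners given just these $N$ outcomes per pair.

Logarithms are natural, and $c,C$ denote positive absolute constants. We make no attempt to optimize constants.

## 3 Options and Their Predictions

A Markov option $o=\langle\mathcal I,\pi,\beta\rangle$ can start in any state of $\mathcal I$. It selects actions by $\pi$ and terminates on arrival in $s'$ with probability $\beta(s')$, where $\beta=1$ outside $\mathcal I$. If it starts in $s$ and terminates after $k$ steps, its multi-time model is

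$$r^o_s=E\{r_1+\dots+\gamma^{k-1}r_k\},\qquad p^o_{sx}=E\{\gamma^k\,1[k<\infty,\ s_k=x]\}.$$

A *query* names an option, a starting state, a discount $\gamma\in(0,1]$, and terminal values $v:\mathcal S\to[0,1]$. Its answer is the normalized backup used in planning with options,

$$\theta=(1-\gamma)\,r^o_s+\sum_x p^o_{sx}v(x),$$

with the first term omitted when $\gamma=1$.

The answer is the expected payoff of the following *run*. Execute the option. After each outcome $(r,s')$, stop with probability $1-\gamma$ and pay $r$. Otherwise stop with probability $\beta(s')$ and pay $v(s')$. A run that never stops pays 0. We regard a run as a Markov chain whose *nodes* are the starting state, the pairs, the outcomes, and absorbing payoff nodes. We keep only the reachable nodes and write $P$ for the transition operator. Only the transitions out of pairs are unknown.

A query is **$(\kappa,H)$-bounded** if, from every node, the expected number of visits to any one pair is at most $\kappa$, and the expected number of visits to all pairs together is at most $H$. The current node is counted, and $1\le\kappa\le H$.

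Every query with $\gamma<1$ is bounded with $\kappa=H=1/(1-\gamma)$, but $\kappa$ can be far smaller. In the rooms gridworld of Sutton, Precup, and Singh (1998), an action has its intended effect with probability $2/3$. An option that always steps toward a hallway returns to a given cell with probability at most $2/3$, by comparison with a biased random walk. Hence $\kappa=3$ suffices however large the room is.

A *learner* maps the data and a query to an answer $\hat\theta\in[0,1]$, possibly at random. Its *error* is the supremum of $E|\hat\theta-\theta|$ over MDPs on $\mathcal S,\mathcal A$ and queries that are $(\kappa,H)$-bounded in them. The query is fixed independently of the data.

We will need one elementary fact. For a set $B$ of pairs, let $f_B(x)$ be the expected number of visits to $B$ from node $x$, so that $f_B-Pf_B=1_B$. If $f_B\le b$, then $\psi=1+f_B/(2b)$ lies in $[1,3/2]$ and satisfies

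$$P\psi=\psi-\frac{1_B}{2b}\le\psi\,e^{-1_B/(3b)}.\tag{1}$$

Iterating (1) shows that the number $U_z$ of visits to a pair $z$, from any node, satisfies

$$E\,e^{U_z/(3\kappa)}\le 3/2.\tag{2}$$

## 4 Model-Based Learning Methods

Semi-Markov (SMDP) methods use a complete execution for each training example. Intra-option model learning instead applies temporal-difference updates based on the equations

$$r^o_s=\sum_a\pi(s,a)\,E\{r+\gamma(1-\beta(s'))r^o_{s'}\mid s,a\},$$

$$p^o_{sx}=\sum_a\pi(s,a)\,\gamma E\{(1-\beta(s'))p^o_{s'x}+\beta(s')1[s'=x]\mid s,a\}.$$

By *batch intra-option learning* we mean replacing these expectations by averages over the data and iterating from zero to convergence. The result is the option's model in the empirical MDP, also called the certainty-equivalence estimate.

More generally, call a learner **model-based** if it chooses, from the data and without seeing the query, a distribution $\mu$ over one-step models $\hat P$ on $\mathcal S,\mathcal A$, and answers each query with

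$$\hat\theta=\int\theta(\hat P)\,\mu(d\hat P).$$

Here $\theta(\hat P)$ is the answer in $\hat P$. Each row of $\hat P$ may depend on all the data and may contain transitions that are impossible in the true MDP. The class includes smoothed and bias-corrected models, ensemble averages, posterior sampling, and posterior means under any prior.

With $H=1/(1-\gamma)$, the classical sample size in our normalization is $H/\epsilon^2$ up to logarithms, and the empirical model attains it (Azar, Munos, and Kappen, 2013; Li et al., 2020). This corresponds to $\kappa=H$, where the gap studied here disappears. The instance-dependent guarantees of Pananjady and Wainwright (2021) and Khamaru et al. (2021) also require at least order $H$ samples per pair. Our interest is in $N\ll H$.

Cheikhi and Russo (2023) and Mou and Qian (2024) compare batch temporal-difference learning with Monte Carlo on complete trajectories. Cheng and Weare (2024) show its advantage in predicting rare events from short ones. The bias of the certainty-equivalence estimate is well known (Mannor et al., 2007; Grünewälder and Obermayer, 2011). To our knowledge, neither its $\sqrt{\kappa H}$ threshold nor the impossibility of improving that threshold with another model has been shown before. Related questions in statistics ask whether one estimate can be plugged into many functionals (Bickel and Ritov, 2003) and when Bayesian estimates must fail (Robins and Ritov, 1997).

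## 5 Learning without a One-Step Model

A simple alternative to fitting a model is to put the stored outcomes of each pair in a queue. To answer a query, simulate $m$ runs in succession, taking the next unused outcome whenever a pair is executed. Report the mean payoff, or 0 if a needed queue is empty. The queues are restored for the next query. We call this method *replay*.

The method is not ours. It is the queue-based evaluator of Mandel et al. (2016), and related constructions appear in Fonteneau et al. (2010) and Wang et al. (2020). The last of these obtains a logarithmic dependence on the horizon for the number of complete episodes. Here we count single transitions and show that replay is optimal.

Our lower bounds all use a *ladder* of length $n$ and threshold $\alpha$. Its *sites* are $(t,j)$ for $0\le j\le t<n$, and it starts at $(0,0)$. From $(t,j)$ it moves *up* to $(t+1,j+1)$ or *down* to $(t+1,j)$. After $n$ moves it ends at one of two exits, winning if at least $\alpha n$ moves were up. The query asks for the probability of winning, with $\gamma=1$.

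Suppose the mechanisms at the sites are drawn independently from one distribution, with mean up-probability $\rho$. No site is entered twice, so the mean probability of winning is $\Pr\{\mathrm{Bin}(n,\rho)\ge\alpha n\}$. If a site can trap the run forever, this is still an upper bound. With $\delta=2/\sqrt n$, Hoeffding's inequality gives

$$\text{mean probability of winning}\ \begin{cases}\le0.001&\text{if }\rho\le\alpha-\delta,\\ \ge0.999&\text{if }\rho\ge\alpha+\delta\text{ and there are no traps.}\end{cases}\tag{3}$$

**Theorem 1 (Optimal sample size)** *Let $2\le\kappa\le H$ and $0<\epsilon\le1/16$. The least $N$ for which error at most $\epsilon$ is achievable on all finite $\mathcal S,\mathcal A$ is*

$$\Theta\big(\kappa\,(\epsilon^{-2}+\log(H/\kappa))\big).$$

*Replay achieves this error with $m=\lceil\epsilon^{-2}\rceil$ whenever $N\ge6\kappa(2m+\log(H/\kappa))$.*

**Proof:** *Upper bound.* Extend each queue with fresh samples. The $m$ simulated runs are then independent true runs, and their mean payoff has expected error at most $1/(2\sqrt m)\le\epsilon/2$. Replay agrees with them unless some pair is used more than $N$ times.

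Let $U_z$ count the uses of $z$ in all $m$ runs. By Markov's inequality, $\sum_z\Pr\{U_z\ge N/2\}\le2mH/N$. From the $\lceil N/2\rceil$-th use of $z$ onward, an overflow requires at least $N/2$ uses. By (2), this has conditional probability at most $(3/2)^me^{-N/(6\kappa)}$. Hence

$$\Pr\{\text{overflow}\}\le\frac{2mH}{N}\Big(\frac32\Big)^me^{-N/(6\kappa)}\le\frac{e^{-m}}6,\tag{4}$$

which is at most $\epsilon/2$.

*The term $\kappa/\epsilon^2$.* Take one state that is left with probability $1/\kappa$ per step. On leaving, the run wins with probability $\frac12+4\epsilon$ in one MDP and $\frac12-4\epsilon$ in another. The relative entropy between the data distributions is at most $CN\epsilon^2/\kappa$. If $N\le c\kappa/\epsilon^2$, Pinsker's inequality bounds their total variation distance by $1/2$. The two expected errors then sum to at least $4\epsilon$.

*The term $\kappa\log(H/\kappa)$.* By the previous step we may assume $H\ge256\kappa$. We use priors with matching moments, as in Lepski, Nemirovski, and Spokoiny (1999). Let $k\ge1$ be the largest integer for which $n=4\cdot64^k\le H/\kappa$, so that $k\ge c\log(H/\kappa)$.

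Build a ladder of length $n$ with one action and one state per site. Each site has a parameter $x\in[0,1]$. A step is *active* with probability $2/\kappa$ and otherwise stays in place. An active step goes up, goes down, or stays with probabilities $1/2$, $x/2$, and $(1-x)/2$. The query is $(\kappa,H)$-bounded, and the site is eventually left upward with probability $1/(1+x)$.

Let $\nu_0$ give mass $2^{1-k}\binom kj$ to $x=j/k$ for each even $j\in\{0,\dots,k\}$, and let $\nu_1$ do the same for odd $j$. Their moments of degree less than $k$ agree, because a $k$-th finite difference annihilates polynomials of those degrees. Their mean up-probabilities differ by

$$2^{1-k}\sum_{j=0}^k\frac{(-1)^j\binom kj}{1+j/k}=2^{1-k}k\int_0^1y^{k-1}(1-y)^k\,dy=\frac{2^{1-k}}{\binom{2k}k}\ge2\cdot8^{-k}=2\delta.$$

Set $\alpha$ midway between them, and draw all site parameters independently from $\nu_0$, or all from $\nu_1$. By (3), the mean of $\theta$ is at least $0.999$ in the first case and at most $0.001$ in the second.

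Reveal which samples are active. This pattern has the same distribution in both cases. Given any pattern with fewer than $k$ active samples at every site, the data also have the same distribution, since each site's likelihood is a polynomial of degree less than $k$. The remaining patterns have probability at most

$$n^2\Big(\frac{2eN}{\kappa k}\Big)^k=16\Big(\frac{8192\,eN}{\kappa k}\Big)^k,$$

which is at most $0.01$ when $N\le c\kappa k$. The two means of $\hat\theta$ then differ by at most $0.01$, so the error is at least $0.49$. ⋄

## 6 Batch Intra-Option Model Learning

A run in the empirical model differs from replay in one respect: it can use the same stored outcome twice. When $N\ll H$ this may happen many times in one run, so it cannot be dismissed as a rare event. We instead bound the total drift that these repetitions cause.

**Theorem 2 (Accuracy of batch intra-option learning)** *Let $1\le\kappa\le H$, $0<\epsilon<1$, and $L=\lceil2\log(105H/\epsilon)\rceil$. On all finite $\mathcal S,\mathcal A$, batch intra-option learning has error at most $\epsilon$ whenever*

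$$N\ge C\left(\frac{\kappa L}{\epsilon^2}+\sqrt{\kappa H}\Big(\frac L\epsilon+L^3\Big)\right).$$

We use the following inequality of Burkholder (1988). Let $R$ be the sum of a finite martingale difference sequence $\Delta_t$ in a Hilbert space, and let $S=(\sum_t|\Delta_t|^2)^{1/2}$. Then for $p\ge2$,

$$\|R\|_p\le(p-1)\|S\|_p\quad\text{and}\quad\|S\|_p\le(p-1)\|R\|_p.\tag{5}$$

**Proof:** As is usual for random walks in random environments, we reveal the data only when the run needs them. For each pair $z$, draw independent uniform indices $J_{z,1},J_{z,2},\dots$ in $\{1,\dots,N\}$. The $k$-th visit to $z$ uses the stored outcome with index $J_{z,k}$. Given the data, the resulting nodes $X_0,X_1,\dots$ form a run in the empirical model. Let $\mathcal F_t$ record $X_0,\dots,X_t$ and the indices used before time $t$. Call a step from a pair *fresh* if its index has not been used at that pair before.

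Put $M=\lceil6\kappa L\rceil$, $T=\lceil6HL\rceil$, and $u=\sqrt{MT}/N$. For large enough $C$, the hypothesis gives

$$L^2u\le1/40,\qquad8u\le\epsilon/3,\qquad\tfrac12\sqrt{M/N}\le\epsilon/3.\tag{6}$$

Let $\tau$ be the first time at which the run is at a payoff node, or has completed $M$ steps from one pair, or has completed $T$ steps from pairs altogether. This stopping time is bounded. Say that the run is *cut* if $X_\tau$ is not a payoff node.

*Step 1: a bound on the drift.* For a real function $f$ on nodes, define

$$\xi_t=f(X_{t+1})-Pf(X_t),\qquad d_t=E\{\xi_t\mid\mathcal F_t\},$$

$$\Xi(f)=\sum_{t<\tau}\xi_t,\qquad D(f)=\sum_{t<\tau}|d_t|,$$

where $P$ is the true transition operator. We claim that

$$\|D(f)\|_p\le2p^2u\,\|\Xi(f)\|_p\qquad\text{for }2\le p\le L.\tag{7}$$

If $X_t$ is not a pair, then $d_t=0$. At a pair $z$, a fresh step reveals an independent sample from $P_z$, so $\xi_t1[\text{fresh}]$ has conditional mean zero. Each previously used index is selected with probability $1/N$. Thus $Nd_t$ is the sum of $\xi$ over the earlier fresh steps from $z$.

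For $1\le k\le M$, let $R^k$ be the vector whose $z$-coordinate sums $\xi_t1[\text{fresh}]$ over the first $k-1$ visits to $z$ before $\tau$. It is the final value of a martingale whose square function is at most $Q=(\sum_{t<\tau}\xi_t^2)^{1/2}$. At the $k$-th visit to $z$ we have $d_t=R^k_z/N$. At most $T$ of the $d_t$ before $\tau$ are nonzero, so Cauchy–Schwarz gives

$$D\le\frac{\sqrt T}N\Big(\sum_{k=1}^M|R^k|^2\Big)^{1/2}.$$

By the triangle inequality for the $p/2$-norm and the first part of (5), $\|D\|_p\le pu\|Q\|_p$.

Also $Q\le(\sum_{t<\tau}(\xi_t-d_t)^2)^{1/2}+D$. Applying the second part of (5) to the differences $\xi_t-d_t$ gives $\|Q\|_p\le p(\|\Xi\|_p+\|D\|_p)$. Since $p^2u\le1/2$, these two bounds imply (7).

*Step 2: the run is rarely cut.* Consider sets $B$ of two kinds: a single pair, with $(b,\ell)=(\kappa,M)$, and the set of all pairs, with $(b,\ell)=(H,T)$. Let $U_B$ count the visits to $B$ before $\tau$. A cut requires $U_B=\ell$ for one of these sets.

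Telescoping gives $\Xi(f_B)=U_B+f_B(X_\tau)-f_B(X_0)$. Hence $|\Xi(f_B)|\le2\ell$, and $\sum_z|\Xi(f_{\{z\}})|\le T+2H\le2T$. Markov's inequality and (7) with $p=L$ give

$$\Pr\{D(f_B)>\ell/3\}\le(12L^2u)^L\,\frac{E|\Xi(f_B)|}{2\ell}\le e^{-L}\,\frac{E|\Xi(f_B)|}{2\ell}.$$

The sum of these probabilities over all the sets $B$ is at most $(T+1)e^{-L}$.

Now take $f=f_B$ and $\psi$ as in (1). Since $P\psi\ge1$,

$$E\{\psi(X_{t+1})\mid\mathcal F_t\}=P\psi(X_t)+\frac{d_t}{2b}\le\psi(X_t)\exp\Big(-\frac{1_B(X_t)}{3b}+\frac{|d_t|}{2b}\Big).$$

Therefore

$$\psi(X_t)\exp\sum_{i<t}\Big(\frac{1_B(X_i)}{3b}-\frac{|d_i|}{2b}\Big)$$

is a supermartingale. Restart it at the first visit to $B$ and stop it at $\tau$. This gives

$$\Pr\{U_B=\ell,\ D(f_B)\le\ell/3\}\le\tfrac32e^{-\ell/(6b)}\Pr\{U_B\ge1\}.$$

At most $T$ pairs are visited, so these probabilities sum to at most $\frac32(T+1)e^{-L}$. Altogether,

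$$\Pr\{\text{cut}\}\le5Te^{-L}\le35HLe^{-L}\le35He^{-L/2}\le\epsilon/3.$$

*Step 3: bias.* Let $V(x)$ be the true expected payoff from node $x$, and put $\tilde\theta=E\{V(X_\tau)\mid\text{data}\}$. Then $E|\hat\theta-\tilde\theta|\le\Pr\{\text{cut}\}$. Since $PV=V$, we have $\Xi(V)=V(X_\tau)-\theta\in[-1,1]$. By (7) with $p=2$,

$$|E\tilde\theta-\theta|=\Big|E\sum_{t<\tau}d_t\Big|\le8u.$$

*Step 4: variance.* We use a simple form of the revealment argument of Schramm and Steif (2010). Let $g=\tilde\theta-E\tilde\theta$. Write $g=\sum_{A\ne\emptyset}g_A$ for its orthogonal (Hoeffding) decomposition, where $A$ ranges over sets of stored samples.

Let $I$ be the set of samples selected by the indices $J_{z,k}$ with $k\le M$, and let $Y_I$ be their values. The set $I$ is independent of the data and contains any given sample with probability at most $M/N$. Thus $\bar g=E\{g\mid J,Y_I\}$ satisfies

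$$\|\bar g\|_2^2=\sum_{A\neq\emptyset}\Pr\{A\subseteq I\}\,\|g_A\|_2^2\le\frac MN\|g\|_2^2.$$

The variable $V(X_\tau)$ depends only on $J$, $Y_I$, and the run's own independent randomization. Hence

$$\|g\|_2^2=E\{g\,(V(X_\tau)-\tfrac12)\}=E\{\bar g\,(V(X_\tau)-\tfrac12)\}\le\tfrac12\sqrt{M/N}\,\|g\|_2.$$

Combining the steps with (6) gives $E|\hat\theta-\theta|\le\epsilon/3+8u+\frac12\sqrt{M/N}\le\epsilon$. ⋄

## 7 An Illustration of Accumulating Error

The square root in Theorem 2 arises because a loop can turn unbiased noise in a model into a systematic error. In a *duel*, two coins are tossed alternately until one shows heads. The result is up if the first coin ends the duel and down if the second does. With fair coins, the probability of up is $2/3$.

**Lemma 1 (Noise biases a duel)** *Suppose the head-probabilities of the two coins are drawn independently from a distribution on $[0,1]$ that is symmetric about $1/2$ and has variance $w$. Then the mean probability of up is at most $2/3-w/6$.*

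**Proof:** Let $G_1,G_2$ be the numbers of tails that the coins show before their first heads. They are independent and identically distributed, with $h_k=\Pr\{G_1=k\}=E\{a(1-a)^k\}$, where $a$ is a head-probability. The result is up exactly when $G_1\le G_2$ and $G_1<\infty$. By exchangeability this has probability at most $\frac12+\frac12\sum_{k\ge0}h_k^2$.

We have $h_0=1/2$. Put $y=a(1-a)\le1/4$. For $k\ge1$, symmetry gives $h_k=Es_k$, where $s_k=\frac y2\big(a^{k-1}+(1-a)^{k-1}\big)$. Summing three geometric series,

$$\sum_{k\ge1}s_k^2=y\left[\frac{1+2y}{4(2+y)}+\frac y{2(1-y)}\right]\le\frac y3,$$

because the bracket is increasing in $y$ and equals $1/3$ at $y=1/4$. Jensen's inequality and $Ey=\frac14-w$ now bound the probability of up by $\frac12+\frac12\big(\frac14+\frac1{12}-\frac w3\big)=\frac23-\frac w6$. ⋄

Consider a ladder with a fair duel at each site and threshold $\alpha=2/3-\delta$. It is an MDP with one action and two states per site, and its query is $(2,3n)$-bounded. By (3), the run wins with probability at least $0.999$.

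In the empirical model the coins are independent and symmetric, with $w=1/(4N)$. If $N\le\sqrt n/96$, Lemma 1 lowers the mean up-probability to at most $\alpha-\delta$. Batch intra-option learning then predicts, on average, that the run wins with probability at most $0.001$. Replay predicts it accurately from $O(\log n)$ samples per state.

## 8 Learning with Any One-Step Model

The example of Section 7 is easy to repair. One can shrink the coins toward $1/2$, or add a small correcting transition to each duel. The following theorem shows that no such repair works for all options.

**Theorem 3 (Limit of model-based learning)** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge2$, $H\ge C\kappa$, and $N\le c\sqrt{\kappa H}$. There are sets $\mathcal S,\mathcal A$, with $|\mathcal S|=O((H/\kappa)^4)$ and $|\mathcal A|=2|\mathcal S|^2$, on which every model-based learner has error greater than $0.4$. This holds even for queries that ask only for the probability that an option with deterministic policy and termination ends in a given state.*

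The idea is to mix fair coins with slightly biased ones that the data cannot reliably tell apart. A model that gets the biased coins right on average must be noisy on the fair ones, and then Lemma 1 applies. Placing the options at random in a large state space prevents the model from aiming corrections at them.

**Proof:** Put

$$n=\Big\lfloor\frac H{4\kappa}\Big\rfloor,\quad\delta=\frac2{\sqrt n},\quad\eta=50\sqrt\delta,\quad\lambda=\frac2\kappa,\quad m=8n^2,\quad K=2000m^2.$$

Since $\lambda\eta^2=10^4/(\kappa\sqrt n)$, we can choose $C$ and $c$ so that $\eta\le1/4$ and $\lambda\eta^2N\le1/10$.

*Step 1: the environment.* The states are $1,\dots,K$, and all rewards are zero. An action is $(y_0,y_1,i)$, where $y_0,y_1$ are states and $i\in\{0,1\}$. Each triple of states $g=(x,y_0,y_1)$ has an independent uniform hidden bit $\sigma_g$.

Taking $(y_0,y_1,i)$ in $x$ leaves the state unchanged with probability $1-\lambda$. Otherwise a coin is tossed, and the next state is $y_0$ or $y_1$ according to its face. Face 1 has probability $\frac12+\eta$ if $i=\sigma_g$, and $\frac12$ otherwise. Each triple thus has one biased coin and one fair coin.

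*Step 2: the options.* A *chart* is a directed graph made of coins, links, and two exits. Each coin $u$ has two successors $u^0,u^1$, which are links belonging to it alone. Each link has one successor. We use two charts, each a ladder of length $n$ with at most $m$ vertices.

- Chart A has one biased coin per site, with face 1 leading up. Its threshold is $\frac12+\frac\eta2$.
- Chart B has a duel of two fair coins per site. Each coin independently has a uniformly random face designated as heads. Its threshold is $\frac23-\delta$.

Choose a uniformly random injection $\phi$ from the vertices of the chart to the states. It defines an option as follows. At the image of a coin $u$, let $g=(\phi(u),\phi(u^0),\phi(u^1))$ and take action $(\phi(u^0),\phi(u^1),i)$, with $i=\sigma_g$ in chart A and $i=1-\sigma_g$ in chart B. At the image of a link with successor $u'$, take action $(\phi(u'),\phi(u'),0)$. Terminate exactly at the other states. The query starts at the image of the first coin, sets $\gamma=1$, and lets $v$ be the indicator of the image of the winning exit.

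A run returns to a vertex after leaving it with probability at most $1/4$, and each stay lasts $\kappa/2$ steps on average. So it uses each pair at most $2\kappa/3$ times in expectation. It crosses at most $n$ sites of at most six vertices each, so its expected duration is at most $4n\kappa\le H$. Both bounds hold from every node, so the queries are $(\kappa,H)$-bounded. By (3), every one of them has $\theta\ge0.999$.

*Step 3: what an arbitrary model predicts.* Fix $\sigma$ and any one-step model $\hat P$. For the pair $z$ determined by $g=(x,y_0,y_1)$ and $i$, write $\hat P_z(y)$ for the probability of next state $y$. Define

$$b(g,i)=\frac{\hat P_z(y_1)}{\hat P_z(y_0)+\hat P_z(y_1)},$$

with value $1/2$ if the denominator is zero, and put $\Delta(g,i)=b(g,i)-\frac12$. Averaging over all $K^3$ triples, define

$$a=\operatorname{avg}_g\Delta(g,\sigma_g),\qquad w=\operatorname{avg}_g\Delta(g,1-\sigma_g)^2.$$

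Thus $a$ is the model's mean tilt on the biased coins, and $w$ is its mean squared error on the fair ones. Let $W_A,W_B$ be its predictions for the two queries, averaged over $\phi$ and the designated faces. We claim that

$$a\le21\sqrt\delta\ \Rightarrow\ W_A\le0.002,\qquad\quad w\ge12\delta\ \Rightarrow\ W_B\le0.002.\tag{8}$$

Call a transition from $\phi(u)$ *stray* if it goes neither to $\phi(u)$ nor to the image of a successor of $u$. Leaving the image of $\phi$ ends the run with payoff 0. So a winning run in $\hat P$ either has no stray transition, or its first stray transition lands in the image of $\phi$.

Let $\zeta_u$ be the conditional probability that a stray transition from $\phi(u)$ lands in the image, with $\zeta_u=0$ if no stray transition is possible. Runs of the second kind have probability at most $\sum_u\zeta_u$. Given the images of $u$ and its successors, the action at $\phi(u)$ is fixed, and each other state is in the image with probability at most $m/(K-3)$. Hence the mean of $\sum_u\zeta_u$ is at most $m^2/(K-3)$.

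For runs with no stray transition, sum over the steps that stay in place. The probability of then moving from $\phi(u)$ to a successor's image $y$ is $\hat P_z(y)/(1-\hat P_z(\phi(u)))$, read as zero if the state is never left. At a link this is at most 1. At a coin it is at most $b$ for face 1 and $1-b$ for face 0. The probability of winning in this way is therefore at most that of winning in the chart with sure links and coin probabilities $b$.

In evaluating that chart, replace $\phi$ by independent uniform labels. This changes the average by at most the collision probability, which is at most $m^2/(2K)$. Different coins have disjoint triples of vertices, so their triples $g$ are now independent and uniform. In chart A the mean up-probability is $\frac12+a$. In chart B, the random designation of heads makes the head-probabilities symmetric about $1/2$, with variance $w$. Lemma 1 bounds its mean up-probability by $\frac23-\frac w6$.

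Under either hypothesis in (8), the corresponding up-probability is at least $\delta$ below the threshold. Now (3) and

$$\frac{m^2}{K-3}+\frac{m^2}{2K}\le\frac{2m^2}K=0.001$$

prove (8).

*Step 4: one of the hypotheses usually holds.* Draw $\sigma$, then the data, and then $\hat P$ from the learner's distribution $\mu$. We may enlarge the data to show, for each sample, whether a coin was tossed and which face appeared. Given these data and $\hat P$, the bits $\sigma_g$ are independent, with posterior probabilities $\omega_g(i)\in(0,1)$. The conditional means of $a$ and $w$ are

$$\bar a=\operatorname{avg}_g\sum_i\omega_g(i)\Delta(g,i),\qquad\bar w=\operatorname{avg}_g\sum_i\omega_g(1-i)\Delta(g,i)^2.$$

As in the variance bound of Chapman and Robbins (1951), Cauchy–Schwarz gives

$$\bar a^2\le\Lambda\bar w,\qquad\text{where}\quad\Lambda=\operatorname{avg}_g\sum_i\frac{\omega_g(i)^2}{\omega_g(1-i)}.\tag{9}$$

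Let $Q_i$ be the distribution of the $2N$ samples belonging to a triple whose hidden bit is $i$. Their marginal distribution is $(Q_0+Q_1)/2$, and $\omega_g(i)=Q_i/(Q_0+Q_1)$. Summing over the possible samples,

$$E\Lambda=\frac12\sum_i\sum\frac{Q_i^2}{Q_{1-i}}=(1+4\lambda\eta^2)^N\Big(1+\frac{4\lambda\eta^2}{1-4\eta^2}\Big)^N\le e^{10\lambda\eta^2N}\le e.$$

Thus $\Pr\{\Lambda>30\}<0.091$.

Conditionally, $a$ and $w$ are averages of $K^3$ independent bounded terms, and each has variance at most $1/(4K^3)$. By Chebyshev's inequality, both are within $\delta$ of their conditional means except with probability at most $1/(2K^3\delta^2)<0.001$.

With probability at least $0.9$, then, both are within $\delta$ of their means and $\Lambda\le30$. On this event, if $w<12\delta$, then (9) gives

$$a\le\sqrt{30\cdot13\,\delta}+\delta\le21\sqrt\delta.$$

So on this event at least one hypothesis of (8) holds.

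*Step 5: conclusion.* It follows that $E\{W_A+W_B\}\le1.002+0.1$, whereas the two true answers sum to at least $1.998$. The learner's answers are averages of the answers of $\hat P$ under $\mu$, so its two mean errors sum to at least $0.896$. One of them is at least $0.448$. This is an average over $\sigma$, $\phi$, and the designated faces, so some fixed choice of these gives an MDP and a query with expected error greater than $0.4$. ⋄

The use of $\gamma=1$ is not essential. If only queries with $\gamma<1$ are allowed, subtract the answer for $v=0$ from the answer for $v$ and let $\gamma$ increase to 1. Monotone convergence gives the same theorem with $0.2$ in place of $0.4$.

It is essential that the model serve many options. Suppose a list of $q$ bounded queries is known in advance. By Hoeffding's inequality and (4), replay answers all of them within $\epsilon$, with probability at least $0.99$, from

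$$N=O\big(\kappa(\epsilon^{-2}\log(2q)+\log(H/\kappa))\big)$$

samples per pair. On that event the true MDP agrees with the estimates within $\epsilon$, and any MDP that does so is $2\epsilon$-accurate on the list. A model can therefore be fitted cheaply to a short list of options, but by Theorem 3 it cannot be relied on for the rest.

## 9 Closing

For options with bounded expected revisits, single transitions are very informative. At fixed accuracy, the number needed per state–action pair grows only logarithmically with the option's duration. Batch intra-option learning needs about the square root of the duration, and up to logarithmic factors this is the best possible for any learner whose predictions come from one query-independent belief over MDPs on the true states. The difference comes from reusing a sampling error each time a run returns to a pair. Replay avoids this by remembering which samples it has already used.

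Several questions remain. Theorem 3 uses polynomially many actions, although the example for batch intra-option learning needs only one. We do not know whether the general bound holds with a fixed number of actions or with adaptively allocated samples. It also remains to close the logarithmic gap between Theorems 2 and 3, and to determine how much memory a learned simulator must add to the state in order to match Theorem 1.
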